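\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\SL}{\mathbf{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{ASYMPTOTICALLY OPTIMAL SLOWDOWN TAILS IN THE $M/G/1$ QUEUE WITH KNOWN JOB SIZES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The slowdown of a job is its sojourn time divided by its size. We ask how light the tail of the slowdown can be made in a stable, preemptive $M/G/1$ queue in which sizes are known on arrival. We show that one on-line discipline, which uses neither the arrival rate nor the size distribution, attains the best exponential decay rate for every size distribution with finite mean. If sizes are bounded away from zero, its tail is within a constant factor of the minimum over all disciplines, including those that see the future and are tuned to the threshold. The factor depends on the arrival rate and the distribution. The optimal decay rate always exceeds $\log(1/\rho)$, the rate that processor sharing gives to very short jobs at load $\rho$.
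\end{abstract}

\section{Introduction}

The usual argument for processor sharing (PS) is that it makes delay proportional to size. Let $\V(x)$ be the steady-state sojourn time of a job of size $x$. In the $M/G/1$-PS queue with load $\rho<1$ we have $\E[\V(x)]=x/(1-\rho)$; see Kleinrock \cite{KL} and Yashkov \cite{YA}. The quantity being controlled is the slowdown $\SL$, the sojourn time of a typical job divided by its size.

Starting from the transform of Coffman, Muntz and Trotter \cite{CMT}, Zhen and Knessl \cite{ZK1} described the distribution of $\V(x)$ in the $M/M/1$-PS queue. For fixed $x$ its density decays like $e^{r_*(x)t}$, and they found that
\begin{equation}\label{zk}
r_*(x)\sim \frac{\log\rho}{x},\qquad x\to0^+ .
\end{equation}
A short job thus suffers a slowdown above $s$ with probability roughly $\rho^s$. General size distributions are treated in \cite{EZ} and \cite{ZK2}. These results tell us how reliably PS delivers proportional delay. They raise the question of how reliably any discipline could deliver it, and which discipline does best.

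For the sojourn time itself there is no universal answer. Wierman and Zwart \cite{WZ} considered work-conserving, non-anticipating disciplines that do not learn from earlier busy periods. They proved that none is tail-optimal for both light-tailed and heavy-tailed sizes, even on the logarithmic scale. Sharper optimality results, such as those of Yu and Scully \cite{YS}, treat one class of distributions at a time.

Here we show that for the slowdown there is a universal answer. One work-conserving, non-anticipating, non-learning discipline has the optimal decay rate for every size distribution with finite mean. If sizes are bounded away from zero, then its tail is optimal up to a constant factor, at all thresholds simultaneously. The competing discipline may know all future arrivals and may be designed for a single threshold. Neither result needs an assumption on the upper tail beyond a finite mean. We assume Poisson arrivals, free preemption, and sizes that are revealed on arrival.

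The closest earlier result is due to Stolyar and Ramanan \cite{SR}. For finitely many input flows that satisfy a large deviation principle, they proved that serving the largest weighted delay first is optimal on the logarithmic scale. Our decay rate is the analogue of theirs for a continuum of weights, and Lemma \ref{chain} is in the spirit of their reduction to linear paths. Their theorem does not cover heavy tails or sub-exponential factors.

The idea behind our discipline is also known. Bender, Chakrabarti and Muthukrishnan \cite{BCM} proposed deadlines proportional to size, with a factor that is updated on line. Legrand, Su and Vivien \cite{LSV} recompute the factor from the remaining work. We add only a rounding and a rule for lowering the factor. Both papers show that, on worst-case inputs, no on-line rule keeps the maximum slowdown within a constant factor of the optimum. Other related work concerns the mean slowdown \cite{HAP} and the conditional decay rates of particular size-based disciplines \cite{NWZ}.

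Section 2 states the results, and Section 3 proves the lower bound. Section 4 obtains the decay rate for general distributions, and Section 5 obtains the constant factor. Section 6 discusses what remains open.

\section{Summary of results}

A job is a pair $(T,B)$, its arrival time and size. The jobs form a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $\lambda\,dt\,F(dx)$, and $0<\rho=\lambda\E[B]<1$. The server has unit speed. The letters $c,C$ denote positive constants that depend only on $\lambda$, $F$ and parameters fixed beforehand.

A \emph{discipline} is any measurable rule, commuting with time shifts, that divides the server among jobs that have arrived. It may be randomized and may depend on the whole input, including the future. We define $\lambda\Pr[\SL>s]$ as the mean number of jobs, per unit of arrival time, that are not completed by time $T+sB$. Our benchmark is
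\[
p_*(s)=\inf\Pr[\SL>s],
\]
where the infimum is over all disciplines, separately for each $s$.

Call an integer $m\ge1$ \emph{feasible} at time $t$ if, for every $d$,
\begin{equation}\label{feas}
\text{the present jobs with $T+mB\le d$ have remaining work at most $(d-t)^+$.}
\end{equation}
This means that each present job could be completed by time $T+mB$ if no more jobs arrived \cite{HO}. All large $m$ are feasible, and if $m$ is feasible then so is $m+1$.

The \emph{adaptive deadline} (AD) discipline keeps an integer \emph{level} $\sigma=\sigma(t)$ and follows three rules.
\begin{enumerate}
\item Serve the present job with the earliest deadline $T+\sigma B$.
\item If an arrival makes $\sigma$ infeasible, raise it to the least feasible level.
\item Whenever no present job has size at most $\sigma$, replace $\sigma$ by the least feasible level.
\end{enumerate}
Any unit of time may be used in rule 3. A violation of (\ref{feas}) persists until the next departure, so rule 3 changes the level only at departures. The level is always feasible, and it equals $1$ when the system is empty. Thus AD is defined separately on each busy period, and it uses neither $\lambda$ nor $F$.

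For $\theta\ge0$ and $y\ge0$ put
\[
H(\theta,y)=\theta y-\lambda\E\big[(y-B)^+(e^{\theta B}-1)\big],
\]
and define
\[
\kappa(y)=\sup_{\theta\ge0}H(\theta,y),\qquad \kappa=\inf_{y>0}\kappa(y),\qquad \Y=\{y>0:\kappa(y)\le\kappa+1\},
\]
\[
I(s)=\sqrt s\int_{\Y}e^{-s\kappa(y)}\,dy .
\]

\begin{theorem}\label{th1}
For every $F$ with $\rho<1$ we have $0<\kappa<\infty$, and for $s\ge1$,
\[
p_*(s)\ge c\,I(s),\qquad c\,e^{-\kappa s}\le I(s)\le C\sqrt s\,e^{-\kappa s}.
\]
\end{theorem}

\begin{theorem}\label{th2}
Let $\rho<1$. Under AD the following hold.
\begin{enumerate}
\item For every $F$ and every $\eta>0$,
\[
\sup_{x>0}\Pr[\V(x)>sx]\le C_\eta\,e^{-(\kappa-\eta)s},\qquad s\ge1 .
\]
Hence $\log\Pr[\SL>s]\sim\log p_*(s)\sim-\kappa s$ as $s\to\infty$.
\item If $B\ge x_0$ almost surely, for some $x_0>0$, then
\[
\sup_{x\ge x_0}\Pr[\V(x)>sx]\le C\,I(s),\qquad s\ge1 .
\]
Hence $p_*(s)$ is of exact order $I(s)$, and
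\[
\Pr[\SL>s]\le C\,p_*(s)\qquad\text{for all }s\ge1 .
\]
\end{enumerate}
\end{theorem}

If $\kappa(y)$ has finitely many minimizers and grows at least quadratically near each, then $I(s)$ is of order $e^{-\kappa s}$. The theorems do not need this condition.

Our last result compares $\kappa$ with (\ref{zk}). Let $\zeta$ be the positive root of $\rho(e^\zeta-1)=\zeta$. Then $\zeta\sim2\log(1/\rho)$ as $\rho\uparrow1$.

\begin{theorem}\label{th3}
Let $\rho<1$.
\begin{enumerate}
\item For every $F$ we have $\kappa\ge\zeta>\log(1/\rho)$, and $\kappa=\zeta$ for deterministic sizes.
\item If $F$ gives mass to every interval $(0,\epsilon]$, then under PS
\[
\Pr[\SL>s]\ge\rho^{s+o(s)},\qquad s\to\infty .
\]
\end{enumerate}
\end{theorem}

\section{Derivation of the lower bound}

\subsection{The rate function}

Let $x_-$ be the essential infimum of $B$. For $y>x_-$ the function $H(\cdot,y)$ is strictly concave, and its maximizer $\hat\theta(y)>0$ solves
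\begin{equation}\label{saddle}
\lambda\E\big[(1-B/y)^+Be^{\theta B}\big]=1 .
\end{equation}
For $y\le x_-$ put $\hat\theta(y)=\infty$. Then $\hat\theta$ is nonincreasing. On $(x_-,\infty)$ it is continuous, and $\kappa(y)$ is positive and locally Lipschitz there.

For fixed $K$, dominated convergence shows that $H(K/y,y)$ tends to $K(1-\rho)$ as $y\to\infty$, and to $K$ as $y\downarrow x_-$. So $\Y$ is a compact subset of $(x_-,\infty)$, and $\kappa$ is positive and attained. It also follows that we can fix $K_0$ such that
\[
\theta(y)=\min\{\hat\theta(y),K_0/y\},\qquad \tilde\kappa(y)=H(\theta(y),y)
\]
satisfy $\theta=\hat\theta$ on $\Y$ and $\tilde\kappa>\kappa+1$ off $\Y$. The function $\theta(y)$ is nonincreasing. For $0\le q\le y$ and $0\le\epsilon\le1/(\kappa+1)$ we have
\begin{gather}
H(\cdot,q)\text{ is nondecreasing on }[0,\theta(y)],\label{H1}\\
H(\theta,y)-H(\theta,q)\le\theta\,(y-q),\label{H2}\\
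H\big((1-\epsilon)\theta(y),y\big)\ge\kappa-C_0\epsilon^2 .\label{H3}
\end{gather}
The last bound comes from Taylor's formula on $\Y$, and from concavity off $\Y$.

Let $\kappa(y_*)=\kappa$, $\theta_*=\hat\theta(y_*)$ and $g(\theta)=\theta-\lambda\E[e^{\theta B}-1;B\le y_*]$. Concavity in $y$ gives $H(\theta,y)\le H(\theta,y_*)+(y-y_*)g(\theta)$. Near $\theta_*$ we also have $H(\theta,y_*)\le\kappa-c(\theta-\theta_*)^2$. Taking $\theta=\hat\theta(y)$ with $y$ near $y_*$, we get
\[
0\le\kappa(y)-\kappa\le(y-y_*)g(\theta_*)+C(y-y_*)^2 .
\]
Hence $g(\theta_*)=0$, and the bounds on $I(s)$ in Theorem \ref{th1} follow. We also note that, for large $m$ and $h\ge0$,
\begin{equation}\label{Ifacts}
m^{-1/2}\!\!\sum_{y\in\Y\cap m^{-1}\mathbb Z}\!\! e^{-m\kappa(y)}\asymp I(m)\asymp I(m-1),\qquad I(m+h)\le(1+h)e^{-\kappa h}I(m).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th3}]
Since $g(\theta_*)=0$, the measure $\nu(dx)=\lambda\theta_*^{-1}(e^{\theta_*x}-1)F(dx)$ on $(0,y_*]$ is a probability, and $\kappa=\int\theta_*x\,\nu(dx)$. The function $f(v)=v/(e^v-1)$ is convex and decreasing. By Jensen's inequality,
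\[
f(\kappa)\le\int f(\theta_*x)\,\nu(dx)=\lambda\E[B;B\le y_*]\le\rho=f(\zeta),
\]
with equality for deterministic sizes. Also $f(\zeta)>e^{-\zeta}$. This proves part 1.

Under PS an arrival finds $n$ jobs with probability $(1-\rho)\rho^n$, and their remaining sizes are independent with density $\Pr[B>x]/\E[B]$ \cite{YA}. If its own size is at most $\epsilon$ and all the remaining sizes exceed $\epsilon$, then its slowdown exceeds $n$. Take $n=\lceil s\rceil$ and then let $\epsilon\to0$.
\end{proof}

\subsection{Overloaded triangles}

For a function $\phi(t,x)\ge0$ write
\[
W(\phi)=\sum_{\text{jobs}}B\,\phi(T,B),\qquad
\Lambda(\phi)=\lambda\iint\big(e^{x\phi(t,x)}-1\big)\,dt\,F(dx),
\]
so that $\E e^{W(\phi)}=e^{\Lambda(\phi)}$. Fix $0<x_1\le x_2<\min\Y$ with $F([x_1,x_2])>0$.

\begin{lemma}\label{local}
Let $Z\in[-\infty,\infty)$ be independent of $W(\phi)$. Then
\[
\Pr[W(\phi)+Z\ge u]\le\chi\, e^{\Lambda(\phi)-u}\,\E e^Z
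\]
with $\chi=1$. If $\phi\ge\delta$ on a subset of $\mathbb R\times[x_1,x_2]$ of intensity at least $\delta m$, we may take $\chi=C_\delta m^{-1/2}$.
\end{lemma}

\begin{proof}
Condition on $Z$, and tilt the intensity by $e^{x\phi}$. It suffices to show that in the second case the tilted law of $W(\phi)$ gives mass $O(m^{-1/2})$ to each unit interval. The jobs in the subset contribute the first $N$ terms of an i.i.d.\ sequence, each at least $\delta x_1$, where $N$ is Poisson with mean at least $\delta m$. Given the sequence and all other jobs, only boundedly many values of $N$ put $W(\phi)$ in the interval. Each value has probability $O(m^{-1/2})$.
\end{proof}

For real $m>0$ consider the triangle
\[
\Delta_m(a,d)=\{(T,B):T\ge a,\ T+mB\le d\},
\]
whose \emph{height} is $y=(d-a)/m$. We have $\Lambda(\theta1_\Delta)=\theta(d-a)-mH(\theta,y)$. Let $O_m(a,d,z)$ be the event that the jobs in this triangle have total size at least $d-a-z$.

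\begin{lemma}\label{tri}
Let $m$ be large and $z\ge-1$. For triangles with heights $y,y'\in\Y$,
\begin{equation}\label{one}
\Pr[O_m(a,d,-1)]\ge c\,m^{-1/2}e^{-m\kappa(y)},
\end{equation}
\begin{multline}\label{two}
\Pr[O_m(a,d,z)\cap O_m(a',d',z)]\\
\le Cm^{-1/2}\big(e^{-m\kappa(y)}+e^{-m\kappa(y')}\big)\,e^{Cz-c\min(|a-a'|+|d-d'|,\,m)} .
\end{multline}
\end{lemma}

\begin{proof}
After tilting by $\theta=\hat\theta(y)$, the work in $\Delta$ is compound Poisson with bounded jumps, mean $d-a$ and variance of order $m$. By the Berry--Esseen theorem it lies in $[d-a+1,d-a+L]$ with probability at least $cm^{-1/2}$, if $L$ is a large constant. This gives (\ref{one}).

For (\ref{two}) apply Lemma \ref{local} to $\phi=(\theta1_\Delta+\theta'1_{\Delta'})/2$, where $\theta'=\hat\theta(y')$. Since $2e^{(u+v)/2}=e^u+e^v-(e^{u/2}-e^{v/2})^2$, we have
\[
2\Lambda(\phi)\le\Lambda(\theta1_\Delta)+\Lambda(\theta'1_{\Delta'})-cJ,
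\]
where $J$ is the intensity of the part of the symmetric difference with sizes in $[x_1,x_2]$. At these sizes the sections of the two triangles are intervals of length at least $cm$. So $J\ge c\min(|a-a'|+|d-d'|,m)$.
\end{proof}

Fix any compact range of heights in $(0,\infty)$. For integer $d$, let $O_m(d,z)$ be the union of the events $O_m(a,d,z)$ over integers $a$ with height in that range. Heights outside $\Y$ contribute at most $Cme^{Cz-(\kappa+1)m}$. Summing (\ref{two}) over the others gives
\begin{equation}\label{pair}
\Pr[O_m(d,z)\cap O_m(d',z)]\le Ce^{Cz-c\min(|d-d'|,\,m)}I(m),
\end{equation}
where $d=d'$ is allowed.

\begin{proof}[Proof of Theorem \ref{th1}]
Since $p_*$ is nonincreasing, we may take $s$ large. Let $N$ count the integer pairs $(a,d)$ with $1\le d\le s$ and height in $\Y$ for which $O_s(a,d,-1)$ occurs. By Lemma \ref{tri} and (\ref{Ifacts}), $\E N\ge csI(s)$ and $\E N^2\le CsI(s)$. Therefore $\Pr[N>0]\ge csI(s)$.

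If $N>0$, the jobs in some triangle cannot all be served within $[a,d]$. So under any discipline some job that arrives in $[-Cs,s]$ is not completed by $T+sB$. The mean number of such jobs is $\lambda(C+1)s\Pr[\SL>s]$, and the theorem follows.
\end{proof}

\section{Derivations for a general size distribution}

A discipline that knew $s$ could serve in order of $T+sB$, and would fail only when a triangle is overloaded. AD does not know $s$. While its level is still low, it may spend time on jobs outside the triangle that eventually matters. We show in this section that this does not affect the decay rate. In Section 5 we show that, for sizes bounded away from zero, it costs only a constant factor.

\subsection{Preliminaries}

By the Mecke formula, $\V(x)$ is the sojourn time of one job of size $x$ added to the Poisson input. From now on the input contains this tagged job, at an arbitrary deterministic position. It changes each sum $W(\phi)$ that we use by a bounded amount. Thus (\ref{pair}) and all the bounds below hold uniformly in its arrival time and size, and they can be translated in time.

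Each arrival or departure time is counted as two \emph{instants}, one just before the event and one just after the event and any resulting change of level. Every other time is one instant. A job is \emph{unfinished} if it is present or has yet to arrive. The \emph{stretch} of a present job is $(t-T)/B$, and it never exceeds $\sigma(t)$.

Write the deadline of the job in service as $t+\sigma(t)q(t)$, so that $q(t)\ge0$. Put $q(t)=\infty$ if the server is idle. Define
\[
b_t(x)=t-\sigma(t)\,(x-q(t))^+ .
\]
Rule 1 says that
\begin{equation}\label{bdry}
T\ge b_t(B)\ \text{ for each unfinished job, with equality for the job in service.}
\end{equation}
Since $(t-b_t(x))/x$ is nondecreasing in $x$, it follows that
\begin{equation}\label{star}
\text{no present job smaller than the one in service has a larger stretch.}
\end{equation}

Let $t_*$ be the last instant up to $t$ at which the server is idle or the level has just been lowered. The level is nondecreasing on $[t_*,t]$. Call the size $y$ \emph{active} at $t$ if $b_t(y)\ge b_{t'}(y)$ for all instants $t'\in[t_*,t]$. By (\ref{bdry}), the size of the job in service is active.

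If $y$ is active, so is every $x<y$. Indeed, either $b_t(x)=t$, or
\[
b_t(x)-b_t(y)=\sigma(t)(y-x)\ge b_{t'}(x)-b_{t'}(y).
\]
Consequently, while $y$ is not active, the server works on jobs smaller than $y$. Every size is active at $t_*$, and a size can cease to be active only at an arrival or departure. So there is a last instant up to $t$ at which $y$ is active, and it maximizes $b_{t'}(y)$ over $[t_*,t]$.

\subsection{Long jobs}

Put $\rho'=(1+\rho)/2$ and
\[
U_Y(t)=\sup\Big\{\frac{t-T}{x}:\ x\ge Y,\ \ T\ge b_{t'}(x)\text{ for all }t'\le t\Big\}.
\]
This bounds the stretch of every present job of size at least $Y$. The next lemma is what allows heavy tails.

\begin{lemma}\label{long}
For every $K$ and all sufficiently large $Y$,
\[
\Pr\Big[\sup_{0\le t\le1}U_Y(t)>u\Big]\le Ce^{-Ku},\qquad u\ge0.
\]
\end{lemma}

\begin{proof}
Since $U_Y$ grows at rate at most $1/Y$, it suffices to treat $t=0$. Take a pair $(T,x)$ from the definition with $-T/x>u$. Regard it as a fictitious job that is present from time $T$ and is never served. Then (\ref{star}) still holds, and the server is busy whenever some stretch is positive.

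Let $M(t)$ be the largest stretch at time $t\le0$, or zero if there is no job. This function is lower semicontinuous and vanishes somewhere. For $y\ge Y$ put
\[
P_y=\min_{t\le0}\{M(t)+|t|/y\},
\]
and let $-G_y$ be the latest minimizer. As a function of $1/y$, $P_y$ is concave with supergradient $G_y$, and it tends to $0$ as $y\to\infty$. So
\begin{equation}\label{PY}
u<P_Y=\int_Y^\infty G_y\,\frac{dy}{y^2},
\end{equation}
where the inequality comes from the fictitious job.

For $-G_y<t\le0$ we have $M(t)>M(-G_y)+(t+G_y)/y$. The right side bounds the stretch of every job of size at least $y$. By (\ref{star}), the server therefore works throughout this interval on jobs with $B<y$. Let $n=\lceil P_Y\rceil$. Since $M(-G_y)\le n$, we obtain
\begin{equation}\label{Gy}
G_y\le\sum_{\text{jobs}}B\,1\{B<y,\ 0\le-T\le G_y+nB\}.
\end{equation}

Fix $\eta\in(0,1/2]$ with $\rho/(1-\eta)\le\rho'$. Call a job with $T\le0$ \emph{near} if $|T|\le nB/\eta$, and \emph{far} otherwise. When (\ref{Gy}) is inserted in (\ref{PY}), the tagged job contributes at most $1$. The near Poisson jobs contribute at most $Z=\sum_{\rm near}\min(1,B/Y)$.

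A far job in (\ref{Gy}) has $|T|\le G_y/(1-\eta)$. Let $X(r)$ be the total size of the far Poisson jobs with $|T|\le r$, and put
\[
w(r)=\max(Y,r/n),\qquad N(r)=\int_0^r\frac{d(X-\E X)}{w},\qquad N^*=\sup_r|N(r)| .
\]
Integration by parts gives $X(r)\le\rho r+2N^*w(r)$. The far jobs thus contribute at most
\[
\int_Y^\infty\big[\rho'G_y+2N^*(Y+2G_y/n)\big]\frac{dy}{y^2}\le\rho'P_Y+6N^* .
\]
Hence
\begin{equation}\label{ZN}
Z+6N^*\ge(1-\rho')(n-1)-1 .
\end{equation}

Now regard $n$ as fixed. The Poisson sum $Z$ and the martingale $N$ have jumps at most $1$. Moreover
\begin{align*}
\E Z&=n\lambda\eta^{-1}\,\E[B\min(1,B/Y)],\\
\operatorname{Var}N(\infty)&\le n\lambda\int_0^\infty\E\min\Big(1,\frac{B}{\max(Y,v)}\Big)^2dv .
\end{align*}
Both are at most $n\epsilon_Y$, where $\epsilon_Y\to0$ as $Y\to\infty$. This follows from dominated convergence, since $\int_0^\infty\min(1,B/v)^2dv=2B$. The exponential forms of the Markov and Doob inequalities give, for every $L>0$,
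\[
\Pr[Z\ge v]+\Pr[N^*\ge v]\le3\exp(-Lv+e^Ln\epsilon_Y).
\]
Choose $L$ large and then $Y$ large, and sum the probability of (\ref{ZN}) over $n\ge u$.
\end{proof}

\subsection{The cost of reaching a state}

Let $R_t(\phi)$ be the sum, over the jobs unfinished at $t$, of $\phi(T,B)$ times the remaining work.

\begin{lemma}\label{chain}
Fix $0<y_-<y_+$, $L>0$, $\eta>0$ and $0\le\epsilon\le1/(\kappa+1)$. Let $\ell\ge1$ be an integer, $y\in[y_-,y_+]$ and $0\le q\le y$. Let $\phi\ge0$ satisfy $x\phi(t,x)\le L$ and $\Lambda(\phi)\le L\ell$. Let $\A$ be the set of instants $t$, in a given interval of length $2$, at which $\sigma(t)=\ell$, $|q(t)-q|\le1/\ell$ and $y$ is active. Then
\[
\E\sup_{t\in\A}e^{R_t(\phi)}\le C\exp\Big\{\Lambda(\phi)-\ell\big[\kappa-C_0\epsilon^2-H\big((1-\epsilon)\theta(y),q\big)-\eta\big]\Big\},
\]
where the supremum is $0$ if $\A$ is empty.
\end{lemma}

\begin{proof}
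Since $R_t(\phi)\le W(\phi)$, the bound is trivial for bounded $\ell$. By (\ref{H2}) and (\ref{H3}) it is also trivial if $q>y-1/\ell$. So let $\ell$ be large and $q(t)\le y$ on $\A$.

Let $\delta>0$ be small. Consider the event that $U_{Y}$ exceeds $\delta\ell$ within time $Y\ell$ of the given interval. We have $\Lambda(2\phi)\le(e^L+1)L\ell$. So by Lemma \ref{long} and the Cauchy--Schwarz inequality, we can fix $Y>2y_+$ such that this event contributes at most $Ce^{-\kappa\ell}$. This is within the stated bound by (\ref{H1}), and we work outside the event.

\emph{Step 1: dividing the past into stages.} Choose a grid $y=y_0<\dots<y_n=Y$ with steps at most $\beta\le y_-$ and with $n\le Y/\beta+1$. Given $t_0\in\A$, let $t_{k+1}$ be the last instant up to $t_k$ at which $y_{k+1}$ is active. Write $b_k,\sigma_k,q_k$ for the values at $t_k$. Stop at the first $N\ge1$ such that $q_N>y_{N-1}$ or $N=n$.

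All these instants lie in $[t_*,t_0]$, so $\ell=\sigma_0\ge\sigma_1\ge\cdots$. By construction $b_{k+1}(y_{k+1})\ge b_k(y_{k+1})$, which implies $t_k\ge b_k(y_k)\ge t_0-Y\ell$. It also implies that the gap
\[
g_k=b_k(y_k)-b_{k+1}(y_k)\ge0
\]
is at most $\beta\ell$, and is at most $\beta(\sigma_k-\sigma_{k+1})$ when $k+1<N$. Thus $\sum_{k<N}g_k\le2\beta\ell$.

We claim that
\begin{equation}\label{term}
\sigma_N(y_{N-1}-q_N)^+\le2\delta\ell Y .
\end{equation}
Only the case $N=n$ needs proof, and then the left side is at most $t_n-b_n(Y)$. The pair $(\max\{b_n(Y),t_*\},Y)$ is allowed in the definition of $U_Y(t_n)$, so $t_n-\max\{b_n(Y),t_*\}\le\delta\ell Y$. Suppose that $t_*>b_n(Y)$. At $t_*$, either the level is at most $Y$ or every present job is larger than $Y$. Hence
\[
t_*-b_n(Y)\le t_*-b_{t_*}(Y)\le Y\max\{Y,U_Y(t_*)\}\le\delta\ell Y ,
\]
and (\ref{term}) follows. We now replace $q_N$ by $\min(q_N,y_{N-1})$, which leaves $b_N$ unchanged on $[0,y_{N-1}]$.

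\emph{Step 2: the exponent.} Between $t_{k+1}$ and $t_k$ the server works on jobs smaller than $y_{k+1}$. Since $y_k$ is active at $t_k$, (\ref{bdry}) shows that these jobs lie in
\[
Q_k=\{B\le y_k,\ b_{k+1}(B)\le T\le b_k(B)\}\cup\{y_k<B<y_{k+1},\ 0\le b_k(y_k)-T\le\beta\ell\}.
\]
Put $\theta_k=(1-\epsilon)\theta(y_k)$, so that $\theta_kB\le2K_0$ on $Q_k$. We bound from below
\[
J=\sum_{k<N}\big[\theta_k(t_k-t_{k+1})-\Lambda(\theta_k1_{Q_k})\big].
\]
The second parts of the sets $Q_k$ involve disjoint ranges of sizes, so together they reduce $J$ by at most $\lambda e^{2K_0}\beta\ell$. For $x\le y_k$ we have
\begin{align*}
b_k(x)-b_{k+1}(x)&=g_k+\sigma_k\big[y_k-x-(q_k-x)^+\big]-\sigma_{k+1}\big[y_k-x-(q_{k+1}-x)^+\big],\\
t_k-t_{k+1}&=g_k+\sigma_k(y_k-q_k)-\sigma_{k+1}(y_k-q_{k+1}).
\end{align*}
It follows that
\begin{align*}
J\ge{}&\sum_{k<N}(\sigma_k-\sigma_{k+1})H(\theta_k,y_k)+\sigma_NH(\theta_{N-1},q_N)-\ell H(\theta_0,q_0)\\
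&+\sum_{0<k<N}\sigma_k\big[H(\theta_{k-1},q_k)-H(\theta_k,q_k)\big]-3\lambda e^{2K_0}\beta\ell .
\end{align*}
The last sum is nonnegative by (\ref{H1}), since $q_k\le y_{k-1}$. By (\ref{H2}) and (\ref{term}), replacing $q_N$ by $y_{N-1}$ in the second term costs at most $4K_0\delta\ell$. So for small $\delta$ and $\beta$, (\ref{H3}) gives
\begin{equation}\label{J}
J\ge\ell\big[\kappa-C_0\epsilon^2-H(\theta_0,q)-\eta/2\big].
\end{equation}

\emph{Step 3: a union bound.} Let $\psi$ be the pointwise maximum of $\phi$ and the functions $\theta_k1_{Q_k}$. The service that a job receives in the stages, plus its remaining work at $t_0$, is at most its size. Therefore
\[
R_{t_0}(\phi)\le W(\psi)-\sum_k\theta_k(t_k-t_{k+1}),\qquad \Lambda(\psi)\le\Lambda(\phi)+\sum_k\Lambda(\theta_k1_{Q_k}).
\]
The data $N$, $\sigma_k$, $\lfloor t_k\rfloor$, $\lfloor\sigma_kq_k\rfloor$ take at most $\ell^C$ values. For each possible value fix one configuration that has it. Widen its sets $Q_k$ by a constant in the time direction, so that they contain the sets of every configuration with the same data. This makes $\psi$ deterministic and changes $J$ by $O(1)$. Taking expectations, using (\ref{J}) and summing over the data proves the lemma.
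\end{proof}

\subsection{Tracing congestion back in time}

For a large constant $Y>1/(1-\rho')$, let $\G_m$ be the event that the following hold at all instants $|t|\le m^4$.
\begin{enumerate}
\item[(G1)] $U_Y(t)\le m/4$.
\item[(G2)] At most $m/4$ jobs have $B\ge Y$ and $0\le t-T\le mB$.
\item[(G3)] For $Ym\le r\le m^4$, the jobs with $B\le2r/m$ and $t\le T+mB\le t+r$ have total size at most $\rho'r$.
\end{enumerate}
We fix $Y$ from now on, so large that $1-\Pr[\G_m]\le Ce^{-(\kappa+1)m}$. To see that this is possible, take a union bound over the integer parts of $t$ and $r$. For (G1) use Lemma \ref{long}. The count in (G2) is dominated by one plus a Poisson variable with mean $\lambda\E[mB+1;B\ge Y]$. For (G3) use Chernoff's bound with parameter $K/v$, where $v=r/m$ and $K$ is large, together with the limit $\lambda\E[v(e^{KB/v}-1);B\le3v]\to K\rho$ as $v\to\infty$.

Suppose that $\G_m$ holds, $|t|\le m^4$, no stretch at $t$ exceeds $m$, and $r\ge Ym$. By (G1), every unfinished job with $T+mB\le t+r$ has $B\le2r/m$. We draw two conclusions.
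\begin{enumerate}
\item[(G4)] If $r\le m^4$, these jobs have remaining work at most $\rho'r$.
\item[(G5)] For every $r\ge Ym$, condition (\ref{feas}) holds with $d=t+r$.
\end{enumerate}
The first follows from (G3), and it implies the second when $r\le m^4$. When $r>m^4$, the present jobs smaller than $Y$ contribute at most $Ym$ by (G3), and the others at most $r/2$ by (G2).

\begin{lemma}\label{raise}
Let $n=m+1$ be large. Suppose that $\G_m\cap\G_n$ holds, and that $\sigma(t)=n$ at an instant $|t|\le2$. Then the last change of level up to $t$ was a raise, at a time $t_0\ge t-n^3$. At $t_0$, condition (\ref{feas}) fails at level $m$ for some $d\le t_0+Ym$, and the arriving job has $T+mB\le d$.
\end{lemma}

\begin{proof}
Consider an instant of $[t-n^3,t]$ at which the level is $n$. If all present jobs were larger than $n$, then by (G1) all their times $T+mB$ would be more than $Ym$ ahead. By (G5) the level $m$ would be feasible, contrary to rule 3. So a job of size at most $n$ is present. In particular the level has not just been lowered to $n$.

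Suppose that the level equals $n$ throughout $[t-n^3,t]$. Then the deadline of the job in service is never more than $n^2$ ahead. Its stretch is at least $n-n^2/B$, so $B\le2n$ by (G1). Thus jobs of size at most $2n$, with deadlines in an interval of length $n^3+n^2$, supply $n^3$ units of work. This contradicts (G3).

So the last change was a recent raise. The other statements follow from (G5), and from the feasibility of $m$ just before $t_0$.
\end{proof}

Let $m$ be a large integer, let $d$ be an integer with $|d|\le m^4/2$, and let $0\le z\le m$. Put $D=\{T+mB\le d\}$ and
\[
\Phi_t=R_t(1_D)-(d-t).
\]
This is nondecreasing in $t$, and is constant while the server works on $D$. We say that $(m,d)$ is \emph{$z$-congested} at the instant $t_0$ if
\[
\sigma(t_0)\le m,\qquad 0\le d-t_0\le Ym+1,\qquad \Phi_{t_0}\ge-z .
\]
For example, in Lemma \ref{raise} the pair $(m,\lceil d\rceil)$ is $1$-congested just before the raise.

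Let $t_1$ be the last instant up to $t_0$ at which the server is not working on $D$. Then $\Phi_{t_1}\ge-z$. On $\G_m$ we have
\begin{equation}\label{t1}
\sigma(t_1)\le m,\qquad d-t_1<Ym .
\end{equation}
Indeed, suppose that the level is lowered from above $m$ at a time in $[d-Ym-1,t_0]$. All jobs then present are larger than $m$, so by (G1) none is in $D$, and $t_1$ is no earlier than that instant. Thus the level is at most $m$ from $\max(t_1,d-Ym-1)$ to $t_0$. If $t_1\le d-Ym$, then (G4) at the instant $\min(t_0,d-Ym)$ gives $\Phi_{t_0}<-m$, a contradiction.

There are now two possibilities.

\emph{No job of $D$ is present at $t_1$.} Then $O_m(\lfloor t_1\rfloor,d,z+1)$ occurs. We say that the \emph{origin level} is $\ell=0$.

\emph{Some job of $D$ is present at $t_1$.} Then the server is working on a job outside $D$. We define the origin level as $\ell=\sigma(t_1)$, and rule 1 shows that $\ell<m$. Define $y_1$ by
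\[
d-t_1=\ell\,q(t_1)+(m-\ell)\,y_1 .
\]
By (\ref{bdry}), each present job of $D$ has $q(t_1)\le B\le y_1$, while the job in service is larger than $y_1$. So $y_1$ is active, and $q(t_1)\le(d-t_1)/m\le y_1$. Also $y_1\le2Y$. Otherwise (\ref{t1}) would give $\ell>m/2$ and $q(t_1)\le Y$, and the job in service would violate (G1).

We estimate the probability of the second possibility, assuming that $y_1$ is bounded below by a fixed positive constant. Round $y_1$ down to $y\in m^{-1}\mathbb Z$. Let $q$ be the smaller of $y$ and $\lfloor\ell q(t_1)\rfloor/\ell$. Put
\[
\bar t=d-\ell q-(m-\ell)y,\qquad \theta=\theta(y).
\]
Then $t_1$ belongs to the set $\A$ of Lemma \ref{chain} for the interval $[\bar t-2,\bar t]$. The jobs of $D$ that are unfinished at $t_1$ lie in
\[
\Omega=\{B\le2Y,\ \ \bar t-2-\ell(B-q)^+\le T\le d-mB\}.
\]
The section of $\Omega$ at size $x$ has length at most $(m-\ell)(y-x)^++\ell(q-x)^++2$. Hence
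\[
\theta(d-\bar t)-\Lambda(\theta1_\Omega)\ge(m-\ell)\tilde\kappa(y)+\ell H(\theta,q)-C .
\]
Let $\phi=\theta1_{\Omega\cap\{T\le\bar t\}}$, so that $\Lambda(\phi)\le C\ell$. The arrivals after $\bar t$ are independent of $Z=\sup_{t\in\A}R_t(\phi)$, and we apply Lemma \ref{local} to them. For given $(\ell,q,y)$, the probability that $\G_m$ holds and congestion occurs with these values is at most
\begin{equation}\label{basic}
C\chi\,e^{Cz-(m-\ell)\tilde\kappa(y)}\,\Gamma,\qquad
\Gamma=e^{-\ell H(\theta,q)-\Lambda(\phi)}\,\E\sup_{t\in\A}e^{R_t(\phi)} .
\end{equation}
Here $\chi=1$ is always allowed. We may take $\chi=m^{-1/2}$ if $y\in\Y$ and $\ell/m$ is below a small constant. Lemma \ref{chain} with $\epsilon=0$ gives, for each $\eta>0$,
\begin{equation}\label{crude}
\Gamma\le C_\eta\,e^{-(\kappa-\eta)\ell}.
\end{equation}

\subsection{Proof of Theorem \ref{th2}, part 1}

If $\V(x)>sx$, then the level at time $T+sx$ is at least $s$. So it suffices to prove that, for each $\eta>0$,
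\begin{equation}\label{level}
\Pr[\sigma(t)=n\text{ at some instant }|t|\le2]\le C_\eta\,e^{-(\kappa-\eta)n}.
\end{equation}
We work on $\G_m\cap\G_n$, with $m$, $t_0$ and $d$ as in Lemma \ref{raise}. Given a small $\delta>0$, choose $\xi>0$ so small that, except with probability $Ce^{-(\kappa+1)m}$, no subinterval of $[-2n^3,2]$ of length $\xi m$ contains more than $\delta m$ arrivals. We exclude this exception as well.

Suppose first that the violated condition (\ref{feas}) involves a job of size at least $\xi$. Trace back the congestion of $(m,\lceil d\rceil)$. At $t_1$ this job is present or has yet to arrive. So the triangle has height at least $\xi$ if $\ell=0$, and $y_1\ge\xi$ otherwise. We sum (\ref{pair}) and (\ref{basic}) over the polynomially many values of $\lceil d\rceil,\ell,q,y$. By (\ref{crude}) this gives a bound of the form (\ref{level}).

Suppose next that all the jobs involved are smaller than $\xi$. They arrived in $[t_0-\xi m,t_0]$, so there are at most $\delta m$ of them. The largest satisfies $T+mB\le d<t_0+\delta mB$, and so has stretch above $(1-\delta)m$.

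Let $t_2$ be the last instant before the raise at which $\xi$ is active. Between $t_2$ and $t_0$ the server works on jobs smaller than $\xi$, which arrived no earlier than $b_{t_2}(\xi)\ge t_0-\xi m$. Consider the largest stretch among jobs smaller than $\xi$. By (\ref{star}), it grows at rate at most $1/x$ while a job of size $x$ is served. So it grows by at most $1$ per job, and by at most $\delta m$ in all.

At $t_2$, therefore, some job smaller than $\xi$ has stretch at least $(1-2\delta)m$. Since $\sigma(t_2)\le m$, this forces $\sigma(t_2)\ge(1-2\delta)m$ and $q(t_2)\le2\delta\xi$. Apply Lemma \ref{chain} with $y=\xi$, $\phi=0$ and $\epsilon=0$, and take a polynomial union bound. The probability is at most $C\exp\{-(1-2\delta)(\kappa-2K_0\delta-\delta)m\}$. As $\delta$ is arbitrary, (\ref{level}) follows. \qed

\section{Derivations for the case $B\ge x_0$}

We now assume that all jobs, including the tagged one, have size at least $x_0>0$. We may suppose that $Y\ge x_0$. The main step is to show that the origin level is typically bounded, however large $m$ is.

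\begin{lemma}\label{main}
Let $m$ be large, $|d|\le m^4/2$ and $0\le z\le m$. The probability that $\G_m$ holds and that $(m,d)$ is $z$-congested at some instant $t_0\le d-x_0m/2$, with origin level $\ell$, is at most
\[
Ce^{Cz-c\ell}I(m).
\]
On this event $O_m(d,z+2Y\ell+1)$ occurs, with a height in $[x_0/2,4Y]$.
\end{lemma}

\begin{proof}
The jobs of $D$ present at $t_1$ arrived no earlier than $t_1-2Y\ell$. This gives the last statement, and with (\ref{pair}) it settles the case $\ell=0$.

For $\ell\ge1$ we have $y_1\ge x_0$, so (\ref{basic}) applies. We aim to improve (\ref{crude}) to
\begin{equation}\label{gain}
\Gamma\le Ce^{-(\kappa+2\gamma)\ell}
\end{equation}
for a constant $\gamma\in(0,1)$. We may assume that $\ell$ is large. Fix $\delta>0$, small enough for cases 1 and 3 below.

\emph{Case 1: $q\ge y-\delta$.} The sections of $\Omega\cap\{T\le\bar t\}$ have length at most $\delta\ell+2$. So $\Lambda(2\phi)\le C(\delta\ell+1)$, with $C$ independent of $\delta$. By (\ref{level}), $\A$ is nonempty with probability at most $Ce^{-\kappa\ell/2}$. The Cauchy--Schwarz inequality and (\ref{H2}) give
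\[
\Gamma\le C\exp\{-\ell(\kappa+\kappa/4-C\delta)\},
\]
which implies (\ref{gain}).

\emph{Case 2: $\delta\le q\le y-\delta$.} For $B\ge x_0$ we have
\[
(1-B/q)^+\le(1-B/y)^+\Big(1-\frac{x_0\delta}{4Y^2}\Big).
\]
By (\ref{saddle}), the derivative of $H(\cdot,q)$ on $[0,\theta]$ is therefore at least $x_0\delta^2/(4Y^2)$. Lemma \ref{chain} gives
\[
\Gamma\le C\exp\{-\ell(\kappa+c\epsilon-C_0\epsilon^2-\eta)\},
\]
with $c$ independent of $\epsilon$ and $\eta$. Taking $\epsilon$ and then $\eta$ small gives (\ref{gain}).

\emph{Case 3: $q\le\delta$.} We have $\ell q+(m-\ell)y\ge x_0m/2-2$ and $y\le2Y$. So $m-\ell\ge\mu m$, where $\mu=x_0/(8Y)$, provided that $\delta\le x_0/8$. If $y\notin\Y$, then (\ref{crude}) already bounds (\ref{basic}) by
\begin{equation}\label{negl}
Ce^{Cz-(\kappa+c)m}.
\end{equation}

If $y\in\Y$ we use feasibility. Put $\beta=x_0e^{-K_0}/2$. By (\ref{saddle}),
\[
y=\lambda\E[(y-B)^+Be^{\theta B}]\le(y-x_0)\,\lambda\E[Be^{\theta B};B\le y-\beta]+x_0/2 .
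\]
Hence $\lambda\E[Be^{\theta B};B\le y-\beta]\ge1+2\mu$. So there is a constant $\tau>0$, smaller than every value of $\theta$ on $\Y$, with
\[
\lambda\E\big[e^{\theta B}-e^{(\theta-\tau)B};\,B\le y-\beta\big]\ge(1+\mu)\tau .
\]
Let $\alpha=\min(\mu\beta,x_0/2)$ and
\[
\Sigma=\{x_0\le B\le y-\beta,\ \ \delta\ell\le T+\ell B-\bar t\le\alpha\ell\}.
\]
This strip lies in $\Omega\cap\{T<\bar t-2\}$, because $q\le\delta$, $\alpha\ell\le(m-\ell)\beta$ and $\alpha\le x_0/2$. At each $t\in\A$ the level $\ell$ is feasible, so $R_t(1_\Sigma)\le\alpha\ell+2$. Therefore
\begin{align*}
R_t(\phi)&\le R_t(\phi-\tau1_\Sigma)+\tau(\alpha\ell+2),\\
\Lambda(\phi-\tau1_\Sigma)&\le\Lambda(\phi)-(1+\mu)\tau(\alpha-\delta)\ell .
\end{align*}
For small $\delta$ we have $(1+\mu)(\alpha-\delta)>\alpha$. Lemma \ref{chain}, applied to $\phi-\tau1_\Sigma$ with $\epsilon=0$, then gives (\ref{gain}).

\emph{Summation.} There are $O(m)$ values of $y$, and $O(\ell)$ values of $q$ for each. If $\tilde\kappa(y)>\kappa+\gamma$, or if $\ell/m$ exceeds the small constant mentioned after (\ref{basic}), then the term obeys (\ref{negl}). These terms sum to at most $Ce^{Cz-c\ell}I(m)$. Each remaining term has $y\in\Y$ and is at most
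\[
Cm^{-1/2}e^{Cz-m\kappa(y)-\gamma\ell}.
\]
We sum these using (\ref{Ifacts}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}, part 2]
Let $s$ be large, and let the tagged job of size $x$ arrive at time $-sx$. If $\V(x)>sx$, then it is present at time $0$, and $n=\sigma(0)\ge s$. Write $n=s+h$ and $m=n-1$.

Fix a small $\delta>0$. By (\ref{level}), the values $h>\delta s$ contribute $o(I(s))$. So let $h\le\delta s$. We may also assume that $\G_m\cap\G_n$ holds. Then $x<Y$ by (G1), and the deadline of the tagged job is $hx\le hY$.

Let $t_0$ be the time of the last raise. By Lemma \ref{raise}, there is an integer $d\ge t_0+x_0m$ such that $(m,d)$ is $1$-congested just before $t_0$. In particular $|d|\le2n^3$.

\emph{A recent raise: $t_0>-x_0n/2$.} Then $x_0n/3\le d\le Ym+1$. Since $\Phi$ is nondecreasing, the unfinished jobs with $T+mB\le d$ have remaining work at least $d-1$ at time $0$. By (G1) and the feasibility of $n$, they lie in
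\[
\Sigma'=\{B\le2Y,\ -2Y\le T+mB\le d\}.
\]
At time $0$ the size $x_0$ is active, and $q(0)\le hY/n\le\delta Y$. Choose $\tau>0$ with $\lambda\E[e^{\tau B}-1;B\le2Y]\le\rho'\tau$. Apply Lemma \ref{chain} with $\phi=\tau1_{\Sigma'}$, $y=x_0$ and $\epsilon=0$. For each $d$ and each rounded value of $q(0)$, the probability is at most
\[
C\exp\big\{-\tau(1-\rho')x_0n/3-n(\kappa-K_0Y\delta/x_0-\eta)\big\}.
\]
For small $\delta$ and $\eta$ this is at most $Ce^{-(\kappa+c)n}$. So recent raises contribute $o(I(s))$ in all.

\emph{An earlier raise: $t_0\le-x_0n/2$.} During $[-x_0n/2,0]$ the tagged job is present and the level is $n$. So the server works on jobs with $T+nB\le d'$, where $d'=\lceil hx\rceil$. Hence $(n,d')$ is $(hY+1)$-congested at time $-x_0n/2$.

Let $\pi(n,d)$ be the probability that $\G_m\cap\G_n$ holds and both congestions occur. Lemma \ref{main} for $(m,d)$, summed over $\ell$, gives $\pi(n,d)\le CI(n)$. We claim also that
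\begin{equation}\label{cluster}
\pi(n,d)\le Ce^{Ch-cr}I(n),\qquad r=\min(|d-d'|,m).
\end{equation}
Let $\epsilon>0$ be small. If either origin level is at least $\epsilon r$, then Lemma \ref{main} gives a bound of this form. Otherwise, since $\Delta_n(a,d')\subset\Delta_m(a,d')$, both $O_m(d,z)$ and $O_m(d',z)$ occur, with $z=hY+2Y\epsilon r+2$ and heights in $[x_0/2,8Y]$. For small $\epsilon$, (\ref{pair}) then gives (\ref{cluster}).

The constants in (\ref{cluster}) do not depend on $\delta$. So for small $\delta$ our two bounds give
\[
\sum_{|d|\le2n^3}\pi(n,d)\le C\big(1+h+n^3e^{Ch-cm}\big)I(n)\le C(1+h)I(n).
\]
By (\ref{Ifacts}) this is at most $C(1+h)^2e^{-\kappa h}I(s)$. Summing over $n\ge s$ gives $\Pr[\V(x)>sx]\le CI(s)$, uniformly in $x\ge x_0$. The other statements follow by integrating over $x$ and using Theorem \ref{th1}.
\end{proof}

\section{Discussion}

We have found the best decay rate of the slowdown in the $M/G/1$ queue with known sizes. For sizes bounded away from zero we have also found the best tail, up to a constant factor. One discipline attains both, without any knowledge of the load or the size distribution. The conflict between light and heavy tails found in \cite{WZ} therefore disappears when delay is measured relative to size.

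The results also put (\ref{zk}) in context. In the $M/M/1$ queue with $\rho=1/2$, numerical minimization gives $\kappa\approx1.44$, against $\log(1/\rho)\approx0.69$ for short jobs under PS. By Theorem \ref{th3}, in heavy traffic $\kappa$ is at least $(2-o(1))\log(1/\rho)$, whatever the distribution. PS does not use job sizes, so this gap reflects both the discipline and the information available to it.

Part 2 of Theorem \ref{th2} does not cover the exponential distribution, for which we obtain only the decay rate. When arbitrarily small jobs occur, the level can be raised just before a critical deadline, and Lemma \ref{main} no longer applies. We expect that the constant-factor bound still holds, but we have not proved it. We have also not determined the best constant. For renewal arrivals our arguments do not apply as they stand, because disjoint regions of the time--size plane are no longer independent.

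\end{document}
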